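\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\tO}{\widetilde O}
\newcommand{\OPT}{\textup{OPT}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\title{Faster Exact Algorithms for the Multi-Dimensional\\ Slope Change Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The slope change problem asks for the best fit of $J$ time series, observed at $T$ times, by continuous two-piece linear functions with a common real breakpoint, when at most $k$ series may change slope. Narula and Dey proved that it is solvable in polynomial time under the $\ell_1$, $\ell_2$, and $\ell_\infty$ losses, in the dense case $k=J$ and in the sparse case $k<J$. Their bound for dense least squares is optimal. We improve the other five by polynomial factors, with deterministic exact algorithms. For the $\ell_\infty$ loss we use $O(JT)$ operations in both cases, which is optimal; the previous dense bound was $O(J^3T^9\log(JT))$. For the $\ell_1$ loss, up to logarithmic factors, the dense bound drops from $J^3T^9$ to $\min\{J,T\}JT^3$, and the sparse bound from $(J+k^2)J^3T^9$ to $\min\{k,T\}J^{5/3}T^3$. For sparse least squares, the bound drops from $O(J^2T\log J)$ to $O(Jk^{1/3}T\log^2J)$. We also show that a near-linear algorithm for the $\ell_1$ loss, even with $J=4$, would yield a near-linear algorithm for 3SUM.
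\end{abstract}

\section{Introduction}

A single event can alter the trends of many signals at once. To date such an event, one fits each signal by two lines and requires the lines of every signal to meet at the same time, the \emph{breakpoint}. The resulting optimization problem is nonconvex, and its solution can be irrational. Narula and Dey \cite{ND} showed that it can nevertheless be solved exactly in polynomial time. Their bounds for the $\ell_1$ and $\ell_\infty$ losses grow with the ninth power of the length of the series. They asked whether these losses admit a dependence close to the linear one of least squares, and whether their sparse least-squares algorithm can be accelerated. This paper addresses both questions.

\subsection{Problem formulation}

The data are rational times $x_1<\cdots<x_T$, where $T\geq4$, and rational observations $y_i^j$ for $i\in[T]$ and $j\in[J]$. A \emph{fit} of dimension $j$ with breakpoint $z$ is a function $\alpha_j+\beta_jx+\delta_j(x-z)_+$, where $t_+:=\max\{t,0\}$. Its residuals are
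$$r_i^j=y_i^j-\alpha_j-\beta_jx_i-\delta_j(x_i-z)_+.$$
Let $L_1(r):=\sum_{i,j}|r_i^j|$, $L_2(r):=\sum_{i,j}(r_i^j)^2$, and $L_\infty(r):=\max_{i,j}|r_i^j|$. With $Z:=[x_2,x_{T-1}]$, the \emph{slope change problem} is
\begin{equation}\label{eq:problem}
\OPT_{p,k}:=\min\big\{L_p(r):\ z\in Z,\ \alpha,\beta,\delta\in\R^J,\ \|\delta\|_0\leq k\big\}.
\end{equation}
It is \emph{dense} if $k=J$ and \emph{sparse} otherwise. We assume $k\geq1$, since $k=0$ is ordinary line fitting.

\subsection{Related literature}

\paragraph{Single-dimension time series.} For $J=1$, fast algorithms are known under each loss. The least-squares case goes back to Hudson \cite{Hudson}. Minimax fitting is treated in \cite{DGH,Goodrich}, with an $O(T\log T)$ bound in \cite{Goodrich}. Aronov et al.\ \cite{AAKMT} solve the $\ell_1$ problem in roughly $T^{4/3}$ time, which is faster than our general algorithm when $J=1$. For one series, the problem becomes convex once the sign of $\delta$ and the observations on each side of $z$ are fixed. A shared breakpoint destroys this property. Peiris and Sukhorukova \cite{PS} note that the minimax error is quasiconvex in $z$ for fixed coefficients. We need quasiconvexity after the coefficients have been optimized.

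\paragraph{Multiple-dimension time series with shared breakpoints.} Exact mixed-integer formulations are given in \cite{NDX}. To our knowledge, the best bounds for \eqref{eq:problem} are those of \cite{ND}, listed in Table~\ref{tab}. We keep their reduction to functions of $z$ alone, and change how these functions are computed and combined.

\paragraph{Computational geometry.} Our minimax algorithm adapts Clarkson's sampling method \cite{Clarkson} and Megiddo's prune-and-search method \cite{Megiddo}. The count behind our $\ell_1$ algorithm adapts a classical argument for $k$-sets \cite{Lovasz,Welzl} from lines to wedges. For sparse least squares, \cite{ND} proposed following only the changes in the set of selected dimensions, and we carry this out with known results on levels in arrangements. Reductions from 3SUM to geometric problems originate in \cite{GO}.

\section{Main complexity results}

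We use the notion of exact solution from \cite{ND}.

\begin{definition}\label{def:solve}
To \emph{solve} \eqref{eq:problem} is to output an optimal breakpoint $z^\star$, given by a rational polynomial and an isolating interval, and optimal coefficients, given as rational functions of $z^\star$ over $\Q$.
\end{definition}

Operations are also counted as in \cite{ND}. Arithmetic, solving a quadratic equation, and comparing quadratic algebraic numbers have unit cost. Root isolations and algebraic comparisons of higher degree, which occur only for $p=1$, are counted separately. The notation $\tO$ hides polylogarithmic factors.

\subsection{Improved complexity}

\begin{theorem}\label{thm:main}
Let $\mu:=\min\{k,T\}$. Problem \eqref{eq:problem} can be solved deterministically within the bounds in the last column of Table~\ref{tab}. The returned breakpoint has degree at most two over $\Q$ for $p\in\{2,\infty\}$, and at most $\max\{2,2\mu-2\}$ for $p=1$. All numbers that occur have polynomial encoding length.
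\end{theorem}

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{Operation counts. The first row is the result of \cite{ND}. The root isolations concern polynomials of degree at most $2k-2$ in \cite{ND} and at most $2\mu-2$ here.}
\label{tab}
\begin{tabular}{ll|c|c}
\hline
&&\textbf{Narula and Dey}&\textbf{Theorem~\ref{thm:main}}\\
\hline
$p=2$&dense&$O(JT)$&$O(JT)$\\
&sparse&$O(J^2T\log J)$&$O(Jk^{1/3}T\log^2J)$\\
\hline
$p=\infty$&dense&$O(J^3T^9\log(JT))$&$O(JT)$\\
&sparse&$O(JT+J\log J+k^3T^9\log(kT))$&$O(JT)$\\
\hline
$p=1$&dense, arithmetic&$\tO(J^3T^9)$&$\tO(\mu JT^3)$\\
&\quad root isolations&$O(JT^9)$&$\tO(JT^3)$\\
&\quad algebraic comparisons&$O(J^2T^9)$&$\tO(\mu JT^3)$\\
&sparse, arithmetic&$\tO((J+k^2)J^3T^9)$&$\tO(\mu J^{5/3}T^3)$\\
&\quad root isolations&$O(J^3T^9)$&$\tO(J^{5/3}T^3)$\\
&\quad algebraic comparisons&$O(kJ^3T^9)$&$\tO(\mu J^{5/3}T^3)$\\
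\hline
\end{tabular}
\end{table}

For $p=\infty$, the bound matches the size of the input and is therefore optimal. We do not claim optimality for $p=1$ or for sparse least squares. For $p=1$, however, there is an obstacle to a near-linear bound.

\begin{theorem}\label{thm:3sum}
Let $X_1,X_2,X_3$ be sets of $n$ integers in $[-N,N]$, where $N\geq n$. In time $n\log^{O(1)}N$ one can construct an instance with $J=k=4$, $T=O(n)$, and entries of $O(\log N)$ bits, together with a rational $\tau$, such that $\OPT_{1,4}\leq\tau$ if and only if $a-b=c$ for some $(a,b,c)\in X_1\times X_2\times X_3$.
\end{theorem}

Thus, for every $\gamma\geq1$, deciding these instances in time $\tO(T^\gamma)$ would solve 3SUM on polynomially bounded integers in time $\tO(n^\gamma)$. Truly subquadratic algorithms for 3SUM have recently been announced (see the references in \cite{Fischer}), so we infer no quadratic lower bound. We know of no near-linear algorithm for 3SUM.

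\subsection{Outline of the proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: decoupling.} As in \cite{ND}, let $f_j(z)$ be the least loss of a fit of dimension $j$ with breakpoint $z$, and let $U_j\geq f_j(z)$ be the least loss of a line. The dense problem is to minimize $F$ over $Z$, where $F:=\max_jf_j$ for $p=\infty$ and $F:=\sum_jf_j$ otherwise.

\paragraph{Step 2: structure of each $f_j$.} For $p=\infty$, we show that $f_j$ is quasiconvex on all of $Z$. Between consecutive observation times, it is the maximum of two monotone functions with $O(T)$ pieces. For $p=1$, an optimal fit nearly halves the observations, and only $O(T^3\log T)$ wedges through four observations do so. This gives $\tO(T^3)$ pieces on all of $Z$.

\paragraph{Step 3: aggregation in the dense problem.} For $p=\infty$, a binary search finds an interval $[x_i,x_{i+1}]$ containing a minimizer, and prune-and-search finishes inside it. For $p=1$, every pole of every piece is an observation time. Hence $F$ has at most $\mu$ poles on each cell, and its formula is cheap to update.

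\paragraph{Step 4: support selection in the sparse problem.} For $p\in\{1,2\}$, the best support at $z$ consists of the $k$ largest \emph{gains} $u_j(z):=U_j-f_j(z)$. It changes only along one level of an arrangement, and we trace that level.

\section{Faster Algorithms: Dense Setting}

A function $(a+bz)/(c+dz)$ is called \emph{linear-fractional}. Two distinct ones agree at no more than two points. When one dimension is fixed, we omit the index $j$.

\subsection{Preliminaries}

We use four facts from \cite{ND}. In them, $\mathcal I=[x_i,x_{i+1}]$ with $2\leq i\leq T-2$.
\begin{enumerate}
\item[(F1)] The minimum defining $f_j(z)$ is attained, and $f_j$ is continuous on $Z$ \cite[Lemma~1]{ND}.
\item[(F2)] For $p=2$, we have $u_j=\nu_j^2/D$ on $\mathcal I$, where $\nu_j$ is affine and $D$ is a positive quadratic independent of $j$. These polynomials, for all $j$ and $\mathcal I$, and all $U_j$ are computed with $O(JT)$ operations. A quadratic divided by $D$ is maximized over $\mathcal I$ with $O(1)$ operations, at a point of degree at most two \cite[Section~3.2]{ND}.
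\item[(F3)] For $p=1$ and $z\in\mathcal I$, some optimal fit interpolates three observations, including one of index at most $i$ and one of index greater than $i$ \cite[Lemma~6]{ND}.
\item[(F4)] For $p=\infty$, the sparse problem is solved by solving the dense problem on the $k$ dimensions with largest $U_j$ and fitting best lines to the others \cite[Section~4.2]{ND}.
\end{enumerate}
We also use the following tools. The \emph{$h$-level} of a family of function graphs is the graph of their $h$th smallest value (or, symmetrically, their $h$th largest value).
\begin{enumerate}
\item[(G1)] A linear program with $n$ constraints and $O(1)$ variables, possibly with a lexicographic objective, is solved deterministically with $O(n)$ operations, and an optimal basis is found \cite{Megiddo,CM}. Selection and weighted medians also take linear time \cite{BFPRT}.
\item[(G2)] The lower envelope of $n$ linear-fractional functions, each defined on an interval, has $\tO(n)$ pieces and is computed with $\tO(n)$ operations \cite{SA}.
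\item[(G3)] For $n$ lines, no three concurrent, the $h$-level has $O(nh^{1/3})$ vertices \cite{TKDey}. If its part over an interval has $m$ vertices, this part is traced with $O((n+m)\log^2n)$ operations \cite{EW}.
\item[(G4)] For $n$ arcs of algebraic curves of bounded degree with pairwise finite intersections, every level has complexity $\tO(n^{5/3})$ \cite[Theorem~1.4]{SZ}.
\end{enumerate}
We remove degeneracies by symbolic perturbation \cite{EM}. Each test on perturbed data will involve $O(1)$ polynomials of bounded degree in $O(1)$ infinitesimals, and so costs $O(1)$ operations.

\subsection{The $\ell_\infty$ loss}\label{sec:inf}

The first lemma shows that $f$ is quasiconvex. Its proof also tells us which side of $z$ may be discarded, even where $f$ is locally constant.

\begin{lemma}\label{lem:side}
For every $z\in Z$, the inequality $f(z')\geq f(z)$ holds for all $z'\leq z$ in $Z$, or for all $z'\geq z$ in $Z$.
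\end{lemma}

\begin{proof}
Let $W:=\{w\in\R^T:\|w\|_1\leq1,\ \sum_iw_i=\sum_iw_ix_i=0\}$, and for $w\in W$ let $G_w(z):=\sum_iw_i(x_i-z)_+$. Every fit with breakpoint $z'$ satisfies
\begin{equation}\label{eq:dual}
\|r\|_\infty\geq w^\top r=w^\top y-\delta\,G_w(z').
\end{equation}
The function $G_w$ is continuous and piecewise affine, with knots at the times in the support of $w$. It vanishes up to the first of these times and from the last one onward.

We first fix the sign of $\delta$. By linear programming duality, $U=\max_{w\in W}w^\top y$. In the nonnegative variables $w^+,w^-$ with $w=w^+-w^-$, this program has three constraints. Hence some optimal $w^0$ has at most three nonzero entries, and $G_{w^0}$ does not change sign. Replacing $(y,w^0)$ by $(-y,-w^0)$ leaves $f$ unchanged, so we may assume $G_{w^0}\geq0$. By \eqref{eq:dual}, no fit with $\delta\leq0$ is better than the best line. We may therefore impose $\delta\geq0$ at every breakpoint.

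With this constraint, duality gives
\begin{equation}\label{eq:dual2}
f(z)=\max\{w^\top y:\ w\in W,\ G_w(z)\leq0\}.
\end{equation}
Some optimal $w$ has at most four nonzero entries. Then $G_w$ is nonzero at no more than two knots, and these are adjacent. Hence $\{G_w>0\}$ is an interval, possibly empty, that does not contain $z$. On one side of $z$ we thus have $G_w\leq0$ throughout, and there \eqref{eq:dual} gives $f(z')\geq w^\top y=f(z)$.
\end{proof}

\begin{lemma}\label{lem:query}
After $O(T)$ operations of preprocessing, for any observation time $z=x_c\in Z$, the value $f(z)$ and a side as in Lemma~\ref{lem:side} are found with $O(\sqrt T\log T)$ operations.
\end{lemma}

\begin{proof}
Normalize the sign of $y$ as above, using (G1). The points $(x_i,y_i)$ are sorted, so Graham's scan builds the upper and lower hulls of all prefixes and all suffixes with $O(T)$ stack operations. The persistent stack of \cite{Myers} retains all these hulls, at cost $O(1)$ per push or pop and $O(\log T)$ per access to a vertex of given rank.

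We seek the lexicographically least $(\eta,\alpha,\beta,\delta)$ with $\delta\geq0$ and $\pm r_i\leq\eta$ for all $i$. A fit is affine on each of the groups $i\leq c$ and $i>c$. So $r_i\leq\eta$ is needed only at the upper hull vertices of each group, and $-r_i\leq\eta$ only at the lower hull vertices. This leaves four chains of constraints. By convexity, the constraints of a chain that a given point violates are consecutive, and binary search locates them.

Start with a working set that contains $\delta\geq0$, every $\lceil\sqrt T\rceil$th constraint of each chain, and the constraints of observations $1$, $2$, and $T$. The latter bound $(\alpha,\beta,\delta)$ in terms of $\eta$, so a lexicographic minimum exists. Compute it, add all violated chain constraints to the working set, and repeat until there are none. A run of violated constraints contains no sampled constraint, so each round adds $O(\sqrt T)$ constraints.

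Let $B$ be an optimal basis of the program formed by the chains and $\delta\geq0$, so $|B|\leq4$. The current point is lexicographically at most the optimum. If it satisfies $B$, it is also at least the optimum, and we stop. Hence every other round adds a new member of $B$, and there are at most five rounds. The final working set has an optimal basis that involves at most four observations. Solving \eqref{eq:dual2} with $w$ supported on them gives an optimal $w$, and thus the side.
\end{proof}

\paragraph{Structure of $f_j$ (Step 2).} We need an explicit description of $f_j$ on one interval only.

\begin{lemma}\label{lem:monotone}
On $\mathcal I=[x_i,x_{i+1}]\subseteq Z$ we have $f=\max\{f^+,f^-\}$, where $f^+$ and $f^-$ are continuous, monotone, and piecewise linear-fractional over $\Q$. They have $O(T)$ pieces and are computed with $O(T)$ operations.
\end{lemma}

\begin{proof}
The left group $\{1,\ldots,i\}$ and the right group $\{i+1,\ldots,T\}$ each have at least two members. On either group, the least error of a line of slope $s$ is
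$$\omega(s)=\tfrac12\big(\max_l(y_l-sx_l)-\min_l(y_l-sx_l)\big).$$
This function is convex and piecewise affine, and it tends to infinity as $|s|\to\infty$. Its $O(T)$ pieces are obtained by merging the edge slopes of the upper and lower hulls. Let $\eta_0$ be the larger of the minima of $\omega$ for the two groups. Clearly $f\geq\eta_0$ on $\mathcal I$.

Fix a group and $\eta\geq\eta_0$, and let $s$ be the largest solution of $\omega(s)=\eta$. Let $a$ and $b$ attain the maximum and the minimum just to the right of $s$. Since $\omega$ increases there, $x_a<x_b$. The line through $(x_a,y_a-\eta)$ and $(x_b,y_b+\eta)$ has slope $s$ and error $\eta$. Call it $L_\eta$ for the left group and $R_\eta$ for the right group. Every line with error at most $\eta$ lies weakly above it at $x_a$ and weakly below it at $x_b$. Hence, for $z\in\mathcal I$, the largest value at $z$ of such a line for the left group is $L_\eta(z)$, and the smallest value for the right group is $R_\eta(z)$.

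Let $\Psi(\eta,z):=L_\eta(z)-R_\eta(z)$. This function is continuous, affine in $z$, and piecewise affine in $\eta$, with $O(T)$ knots that do not depend on $z$. The value at $z$ of the line above has $\eta$-derivative $2(z-x_a)/(x_b-x_a)-1$. This is at least $1$ for the left group and at most $-1$ for the right group, so $\Psi$ has slope at least $2$ in $\eta$. Therefore
$$f^+(z):=\min\{\eta\geq\eta_0:\ \Psi(\eta,z)\geq0\}$$
is continuous, and for $\eta\geq\eta_0$ we have $f^+(z)\leq\eta$ exactly when $\Psi(\eta,z)\geq0$. Both $\{f^+\leq\eta\}$ and its complement in $\mathcal I$ are thus intervals, so $f^+$ is monotone. If it is not constant, solving $\Psi(\eta,z)=0$ for $z$, at $\eta_0$ and at the successive knots, lists the endpoints of its pieces in order. On each piece, $f^+$ equals $\eta_0$ or solves an equation that is affine in each of $\eta$ and $z$, so it is linear-fractional.

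Define $f^-$ in the same way from $-y$. For each group, the values at $z$ of lines with error at most $\eta$ form an interval, and $f(z)\leq\eta$ exactly when these two intervals meet. This happens exactly when the upper end of each is at least the lower end of the other, that is, when $f^+(z)\leq\eta$ and $f^-(z)\leq\eta$.
\end{proof}

\begin{lemma}\label{lem:prune}
Let $F$ be the maximum of continuous, monotone, piecewise linear-fractional functions on a closed interval, with $M$ pieces in total. A minimizer of $F$ is found with $O(M)$ operations. It is an endpoint of a piece or a crossing of two pieces.
\end{lemma}

\begin{proof}
We maintain an interval that contains a minimizer, and $n$ functions whose maximum on it is $F$. Let $b$ count their piece endpoints in its interior, with multiplicity, and let $m:=n+b$. To \emph{test} a point $z$, find a function that attains $F(z)$. If it is nondecreasing, discard the points to the right of $z$, and otherwise discard those to the left. A test costs $O(m)$ and retains a minimizer.

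At least $n-b$ functions have a single piece. Group these into $q\geq(n-b-1)/2$ pairs. List the $b$ endpoints and the at most $2q$ isolated crossings of the pairs in the interior, at most $m$ points in all. Test their median, and then the median of those still in the interior. At most $m/4$ listed points remain in the interior. From each pair with no remaining crossing, delete the lower function. The new value of $m$ is at most $n-q+m/4\leq3m/4+1/2$, so the costs of the rounds decrease geometrically. When $m\leq3$, we examine all remaining endpoints and crossings, between which $F$ is monotone.
\end{proof}

\paragraph{Aggregation and candidates (Step 3).} Maintain an interval $[x_a,x_b]$ containing a minimizer of $F=\max_jf_j$, starting from $Z$. While $b>a+1$, apply Lemma~\ref{lem:query} to all dimensions at the middle index $c$, and choose $j$ with $f_j(x_c)=F(x_c)$. On the side reported for $j$ we have $F\geq f_j\geq F(x_c)$, so we discard that side and keep $x_c$. On the final interval, apply Lemma~\ref{lem:prune} to the $2J$ functions $f_j^\pm$. This gives an optimal $z^\star$ of degree at most two.

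\paragraph{Recovering the solution.} For each $j$, solve the fitting program at $z^\star$ over $\Q(z^\star)$ by (G1).

\paragraph{Operation count.} The binary search costs $O(J\sqrt T\log^2T)$, and every other stage costs $O(JT)$. The total is $O(JT)$.

\subsection{The $\ell_1$ loss}\label{sec:one}

Fix a dimension. A \emph{wedge} is a function $\max\{L,R\}$, where $L$ is the line through observations $a<b$, $R$ is the line through observations $c<d$, the slope of $L$ is smaller than that of $R$, and the lines cross at a time $z$ with $x_b<z<x_c$. It is \emph{central} if the number of observations strictly above it lies in $[T/2-5,T/2]$.

\begin{lemma}\label{lem:wedges}
If no three observations are collinear, there are $O(T^3\log T)$ central wedges.
\end{lemma}

\begin{proof}
Fix $L$ and an integer $h$, and consider the wedges $\max\{L,R\}$ with exactly $h$ observations strictly above them. We claim that their values $d-c$ sum to at most $T^2$.

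Let $P$ be the set of observations strictly above $L$. For a slope $s$ without ties, let $\sigma(s)$ be the sum of the indices of the $h+1$ members of $P$ with largest $y_i-sx_i$. When $s$ increases through a tie, the smaller index overtakes the larger. Thus $\sigma$ is nonincreasing, with values in $[0,T^2]$. For a wedge under consideration, $c,d\in P$, and exactly $h$ members of $P$ lie strictly above $R$. At the slope of $R$, the indices $c$ and $d$ therefore tie for ranks $h+1$ and $h+2$, and $\sigma$ drops by $d-c$. This slope determines $c$ and $d$, so different wedges give different drops. The claim follows.

There are at most six relevant values of $h$. Hence a line $L$ with $b-a=g$ belongs to at most $6T^2/g$ central wedges with $d-c\geq g$. Fewer than $T$ lines have $b-a=g$, so at most $\sum_{g=1}^T6T^3/g$ central wedges have $d-c\geq b-a$. Reversing time gives the same bound for the others.
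\end{proof}

\paragraph{Structure of $f_j$ (Step 2).} The next lemma turns this count into an algorithm.

\begin{lemma}\label{lem:pieces}
With $\tO(T^3)$ operations, one can divide $Z$ into $\tO(T^3)$ closed intervals, with endpoints of degree at most two, and find on each a formula
$$f(z)=A+\frac{B}{z-x_c},\qquad A,B\in\Q,\quad c\in[T].$$
The second term is absent if $x_c$ lies in the interval.
\end{lemma}

\begin{proof}
An \emph{arc} is a function of this form on an open interval that contains no observation time. We construct $O(T^3\log T)$ arcs whose lower envelope equals $f$ except at their endpoints and at the observation times. Assume first that no three observations are collinear.

\emph{Step 1: a family of fits.} Let $L$ be the line through observations $a<b$. Put $\bar y_i:=y_i-L(x_i)$ and $P:=\{i:\bar y_i>0\}$. For $i\in P$, consider the decreasing affine function
$$e_i(z):=(x_i-z)/\bar y_i.$$
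For each integer $h\in[T/2-4,T/2]$ with $0\leq h<|P|$, let $v(z)$ be the $(h+1)$th smallest of the $e_i(z)$. On the interval where $z>x_b$ and $v(z)>0$, define the fit
$$g_z(x):=L(x)+(x-z)_+/v(z).$$
Observation $i$ lies strictly above $g_z$ exactly when $i\in P$ and $e_i(z)<v(z)$. If $e_i(z)=v(z)$, then $x_i>z$ and observation $i$ lies on $g_z$.

\emph{Step 2: counting and computing the arcs.} No three of the lines $e_i$ are concurrent, because the corresponding observations would be collinear. At a vertex of $v$, the fit $g_z$ is therefore a wedge with $h-1$ or $h$ observations strictly above it, and so is central. This wedge determines $a$, $b$, and $z$, and it determines $h$ up to two choices. By Lemma~\ref{lem:wedges}, the $O(T^2)$ levels $v$ have $O(T^3\log T)$ vertices in total over their intervals. By (G3), they are traced with $\tO(T^3)$ operations.

Cut each level at its vertices and at the observation times. This gives $O(T^3\log T)$ open intervals. On each, $v=e_c$ for a fixed $c$, and the set of observations strictly above $g_z$ is fixed. Let $w_i=1$ on this set and $w_i=-1$ elsewhere. The loss of $g_z$ is
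\begin{equation}\label{eq:arc}
\sum_iw_i\bar y_i-\frac{\bar y_c}{x_c-z}\sum_{i:\,x_i>z}w_i(x_i-z).
\end{equation}
Writing $x_i-z=(x_i-x_c)+(x_c-z)$ shows that this is an arc. It is determined by $c$ and the sums $\sum_iw_i\bar y_i$, $\sum_{x_i>z}w_i$, and $\sum_{x_i>z}w_ix_i$, which are updated with $O(1)$ operations at each cut. We perform this construction for all four reflections $(\pm x_i,\pm y_i)$ of the data and map the arcs back.

\emph{Step 3: the envelope is $f$.} Each arc is the loss of a fit, so it is at least $f$. Conversely, let $z\in Z$ be neither an observation time nor an endpoint of an arc, and take an optimal fit as in (F3). It has $\delta\neq0$, since no three observations are collinear. After a reflection, $\delta>0$, and the fit interpolates observations $a<b$ to the left of $z$ and $c$ to the right. A vertical shift cannot improve it, so at most $T/2$ observations lie strictly above it and at most $T/2$ strictly below. At most four lie on it. Hence the number $h$ strictly above it lies in $[T/2-4,T/2]$. We have $c\in P$ and $1/\delta=e_c(z)$, and exactly $h$ of the $e_i(z)$ are smaller. Thus $v(z)=1/\delta$, and the fit is $g_z$.

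\emph{Step 4: arbitrary data.} Replace $y_i$ by $y_i+\varepsilon x_i^2$. The collinearity determinant of a triple is affine in $\varepsilon$, with a nonzero Vandermonde determinant as its leading coefficient. So no three observations are collinear for small $\varepsilon>0$. Run the construction with $\varepsilon$ symbolic. By \eqref{eq:arc}, the coefficients $A,B$ of each arc are affine in $\varepsilon$. Its endpoints are rational functions of $\varepsilon$ of bounded degree, with values in $[x_1,x_T]$. Let $\varepsilon\to0$ in all of these. If $z$ is neither a limiting endpoint nor an observation time, then the arcs defined at $z$ are the same in the limit as for all small $\varepsilon$. The perturbed value of $f(z)$ differs from $f(z)$ by at most $\varepsilon\sum_ix_i^2$. Hence the limiting arcs have envelope $f$ at $z$.

Finally, compute the envelope by (G2). By (F1), each formula extends to the closure of its piece, and $B=0$ if this closure contains $x_c$.
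\end{proof}

\paragraph{Aggregation and candidates (Step 3).} The endpoints of the pieces of all $f_j$ divide $Z$ into $\tO(JT^3)$ closed \emph{cells}. On a cell, collecting terms with the same pole gives
$$F(z)=A+\sum_{c\in\Pi}\frac{B_c}{z-x_c},$$
where all $B_c\neq0$, no pole lies in the cell, and $|\Pi|\leq\min\{J,T\}=\mu$. Thus $F'=-H/Q$, where
$$Q(z):=\prod_{c\in\Pi}(z-x_c)^2,\qquad H(z):=\sum_{c\in\Pi}\frac{B_c\,Q(z)}{(z-x_c)^2},\qquad\deg H\leq2\mu-2.$$
The minimum over the cell is attained at an endpoint or, if $H\not\equiv0$, at a root of $H$. We visit the cells in order. Removing or inserting one piece changes $A$ and one coefficient $B_c$. We then update $H$ and $Q$ with $O(\mu)$ operations, by additions and by multiplications or exact divisions by $(z-x_c)^2$.

\paragraph{Recovering the solution.} By (F3), one of the two lines of some optimal fit at $z^\star$ passes through two observations. For each of the $O(T^2)$ choices of this line and its side, the best $\delta$ is a weighted median of linear-fractional functions of $z^\star$, with weights affine in $z^\star$. All fits are thus found with $O(JT^3)$ arithmetic operations and algebraic comparisons.

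\paragraph{Operation count.} Each piece costs $O(\mu)$ arithmetic operations. Each cell needs one root isolation and $O(\mu)$ algebraic comparisons. This gives the dense bounds of Table~\ref{tab}. The numbers $A$ and $B_c$ are sums of polynomially many bounded-degree rational expressions in the data. Hence $H$ and $Q$ have polynomial encoding length, and the algebraic operations have polynomial bit complexity \cite{BPR}.

\section{Faster Algorithms: Sparse Setting}

For $p\in\{1,2\}$, a support $S$ with $|S|\leq k$ has value $\Phi_S(z):=\sum_jU_j-\sum_{j\in S}u_j(z)$. We list pairs $(\mathcal C,S)$, with $\mathcal C\subseteq Z$ a closed interval, such that every $z\in Z$ lies in some $\mathcal C$ whose support $S$ is optimal at $z$. Since each $\Phi_S(z)$ is the value of a feasible solution, it then suffices to minimize $\Phi_S$ over $\mathcal C$ for each listed pair. To break ties, we add independent infinitesimal constants to the functions being ranked. At any fixed real $z$, the $k$ largest perturbed values are also a choice of the $k$ largest original values.

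\subsection{$\ell_2$ loss with sparsity constraint}

Fix $\mathcal I=[x_i,x_{i+1}]\subseteq Z$. By (F2), we must select the $k$ largest of the $|\nu_j(z)|$. These numbers are the $k$ largest values of the $2J$ lines $\pm\nu_j$. Perturb the lines and trace the $k$th level from the top over $\mathcal I$. By (G3), the set of the top $k$ lines changes $O(Jk^{1/3})$ times, each time by one exchange. For each such set, list $(\mathcal I,S)$, where $S$ is the set of dimensions represented in it. A dimension can be represented twice at $z$ only if $\nu_j(z)=0$. Hence the support obtained at $z$ is optimal at $z$.

\paragraph{Operation count.} At each exchange, we update the quadratic $\sum_{j\in S}\nu_j^2$ and minimize $\Phi_S$ over $\mathcal I$ with $O(1)$ operations, by (F2). Tracing the level costs $O(Jk^{1/3}\log^2J)$ per interval, and the final least-squares fits cost $O(JT)$. The total is $O(Jk^{1/3}T\log^2J)$.

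\begin{remark}
An interval whose level has $m$ vertices costs $O((J+m)\log^2J)$. Better bounds on levels therefore apply to the algorithm as it stands. An example is the power saving for halving lines announced in \cite{OpenAI}, which we do not use.
\end{remark}

\subsection{$\ell_\infty$ loss with sparsity constraint}

By (G1), we compute all $U_j$ and select the $k$ largest with $O(JT)$ operations. By (F4) and Section~\ref{sec:inf}, another $O(kT)$ operations solve the problem.

\subsection{$\ell_1$ loss with sparsity constraint}

By Lemma~\ref{lem:pieces}, the gains have $M=\tO(JT^3)$ pieces in total. After the perturbation, no two gains agree on an interval or at the endpoint of a cell, and no three agree at a point.

\begin{lemma}\label{lem:sweep}
As $z$ traverses $Z$, the set $S$ of the $k$ largest gains undergoes $m=\tO(J^{5/3}T^3)$ exchanges. They are listed in order with $\tO(M+m)$ operations.
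\end{lemma}

\begin{proof}
Divide $Z$ into $O(M/J)$ intervals, each with at most $J$ piece endpoints in its interior. Over each interval, the graphs of the gains consist of at most $2J$ arcs of lines or hyperbolas, and every exchange is a vertex of the $k$th level from the top. By (G4), $m=\tO(MJ^{2/3})$.

To list the exchanges, we use a kinetic tournament \cite{BGH}. Take a balanced binary tree with leaves $[J]$. Each node stores, among its leaves, the member of $S$ with least gain and the nonmember with greatest gain. There are three kinds of events: a piece ends, corresponding entries of two siblings change order, or the two entries of the root change order. The last kind is an exchange. A priority queue holds the next event of each comparison, computed from the current pieces. An event requires updates along at most two paths to the root, so it has polylogarithmic cost.

Cut each gain at the endpoints of its pieces and wherever it enters or leaves $S$. This gives $M+2m$ arcs. Each entry of a node traces an envelope of some of the arcs of its leaves. By (G2), the entries at any one depth change $\tO(M+m)$ times in total. Summing over the $O(\log J)$ depths bounds the number of events.
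\end{proof}

\paragraph{Operation count.} Pair each cell of Section~\ref{sec:one} with every support that occurs on it. There are $O(M+m)$ pairs. For each, $\Phi_S$ has at most $\mu$ poles, and we minimize it as in Section~\ref{sec:one}. Every exchange and every change of piece costs $O(\mu)$ operations to update $H$ and $Q$. Each $U_j$ is attained by a line through two observations, so all of them are found with $O(JT^3)$ operations. The fits are recovered as before. This gives the remaining bounds of Table~\ref{tab} and completes the proof of Theorem~\ref{thm:main}.

\section{A Reduction from 3SUM for the $\ell_1$ Loss}

We now prove Theorem~\ref{thm:3sum}. We may assume that $N$ is large, and asymptotic notation refers to $N\to\infty$. Call $(a,b,c)\in X_1\times X_2\times X_3$ a \emph{witness} if $a-b=c$. Write $X_3=\{c_1,\ldots,c_n\}$, and set
$$\kappa:=N^{-2},\quad\varepsilon:=N^{-10},\quad\theta:=\varepsilon^3,\quad E:=2\varepsilon^2N^2,\quad\eta_q:=\varepsilon\sqrt{N^2-c_q^2/4}\quad(q\in[n]).$$

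\subsection{A problem on slopes}

The lines $s(x+1)$ and $t(1-x)$ meet at $z\in(-1,1)$ exactly when $t=\rho s$, where $\rho:=(1+z)/(1-z)$. A shared breakpoint thus forces a common ratio of slopes. We assign convex costs $A_j(s_j)$ and $B_j(t_j)$ to the slopes of four such pairs of lines.

Each cost is the piecewise affine interpolant of a smooth function at the points $e^u$, where $u$ ranges over the \emph{nodes} below. Its domain is the convex hull of these points.
$$\begin{array}{c|l|l}
\text{cost}&\text{function of }s&\text{nodes}\\\hline
A_1,\ A_2&\log s+\log^2s&\varepsilon X_1\text{ and }\varepsilon X_2\text{, respectively}\\
B_1,\ B_2&-\log s&q\kappa+\varepsilon c_q/2\text{ and }q\kappa-\varepsilon c_q/2\text{, respectively, for }q\in[n]\\
B_3&-\log s&q\kappa\pm\eta_q\text{ for }q\in[n]\\
A_4&-3\log s&-q\kappa\pm\eta_q\text{ for }q\in[n]\\
A_3,\ B_4&0&0
\end{array}$$
All domains lie within $O(1/N)$ of $1$, where the smooth functions are convex. Let $\Phi(s,t):=\sum_{j=1}^4(A_j(s_j)+B_j(t_j))$.

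\begin{lemma}\label{lem:gap}
\begin{enumerate}
\item[(a)] If a witness exists, then $\Phi(s,t)\leq E+o(\varepsilon^2)$ for some $\rho>0$ and some $s,t$ in the domains with $t=\rho s$.
\item[(b)] Otherwise, $\Phi(s,t)\geq E+\varepsilon^2/20$ for all $\rho>0$ and all $s,t$ in the domains with $t=\rho s+O(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{excess} of a cost is its value minus that of its smooth function, and it is nonnegative. By the error formula for linear interpolation, the excess at $e^w$, for $w$ between consecutive nodes $u<v$, is $\frac12(w-u)(v-w)$ times a factor. This factor is $1+O(\varepsilon N)$ for $A_1,A_2$, it is $1+O(v-u)$ for $B_1,B_2,B_3$, and it is $3+O(v-u)$ for $A_4$.

Let $\sigma_j:=\log s_j$ and $\zeta:=\log\rho$, so that $\log t_j=\zeta+\sigma_j+O(\theta)$. Up to $O(\theta)$, the terms linear in the logarithms contribute $-\zeta$ for $j=1,2,3$ and $3\zeta$ for $j=4$. Therefore
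\begin{equation}\label{eq:excess}
\Phi=\sigma_1^2+\sigma_2^2+(\text{sum of the excesses})+O(\theta).
\end{equation}

(a) Let $a-b=c_q$. Take $\sigma_1=\varepsilon a$, $\sigma_2=\varepsilon b$, $s_3=t_4=1$, and $\zeta=q\kappa+\xi$ with $\xi=-\varepsilon(a+b)/2$. Then $A_1,A_2,B_1,B_2$ are evaluated at nodes. Moreover, $\eta_q^2-\xi^2=\varepsilon^2(N^2-(a^2+b^2)/2)\geq0$. The excesses of $B_3$ and $A_4$ thus sum to $2(\eta_q^2-\xi^2)+O(\varepsilon^3N^3)$, and \eqref{eq:excess} gives $\Phi=E+o(\varepsilon^2)$.

(b) We may assume $\Phi\leq E+\varepsilon^2$, so every excess is $O(\varepsilon^2N^2)$. For $j=1,2$, the nodes of $B_j$ are at least $\kappa/2$ apart, so $\log t_j$ is within $O(\varepsilon^2N^4)$ of a node. Since $|\sigma_1|,|\sigma_2|\leq\varepsilon N$, both nodes have the same index $q$. With $\xi:=\zeta-q\kappa$, we obtain
$$\sigma_1=\varepsilon c_q/2-\xi+O(\varepsilon^2N^4),\qquad\sigma_2=-\varepsilon c_q/2-\xi+O(\varepsilon^2N^4).$$
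Hence $\xi=O(\varepsilon N)$ and $\sigma_1^2+\sigma_2^2=2\xi^2+\varepsilon^2c_q^2/2+o(\varepsilon^2)$. The excesses of $B_3$ and $A_4$ sum to at least $2(\eta_q^2-\xi^2)-o(\varepsilon^2)$. This follows from the error formula between the two nodes of index $q$, and from nonnegativity outside them. These terms of \eqref{eq:excess} already total at least $E-o(\varepsilon^2)$.

Finally, $\sigma_1-\sigma_2=\varepsilon c_q+o(\varepsilon)$, and there is no witness. So for some $j\in\{1,2\}$, the point $\sigma_j$ is at least $\varepsilon/3$ away from all nodes of $A_j$. The excess of $A_j$ is then at least $(1-o(1))\varepsilon^2/18$.
\end{proof}

\subsection{Realization by time series}

Each cost is convex and piecewise affine, with slopes $O(1)$. On its domain, it therefore equals a constant plus $\sum_u\lambda_u|s-e^u|$, where $\lambda_u\geq0$ and $\sum_u\lambda_u=O(1)$. Indeed, each interior node receives half the jump in slope, and one end node supplies the remaining linear term. Let $\widetilde\Phi(s,t)$ be the total of these eight sums. It is nonnegative and $O(1)$-Lipschitz on $\R^8$. On the domains, it equals $\Phi+C_1$ for a constant $C_1=O(1)$.

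\paragraph{Observations.} For now, we allow real data and repeated times.
\begin{itemize}
\item For each node $u$ of $A_j$, place two observations at time $-1-\theta\lambda_u$. Both have value $-\theta\lambda_ue^u$ in dimension $j$. In every other dimension, their values are $\kappa$ and $-\kappa$. Do the same for each node of $B_j$, at time $1+\theta\lambda_u$. Let $K=O(n)$ be the number of observations so far.
\item At each of the times $-1$ and $1$, place $K+1$ observations with value $0$ in all dimensions.
\item At time $-2$, place two observations whose values in dimension $j$ are the negatives of the endpoints of $\dom A_j$. Do the same at time $2$ with $\dom B_j$.
\end{itemize}
Consider a solution with $z\in(-1,1)$, and write its lines in dimension $j$ as $s_j(x+1)+v_j$ and $t_j(1-x)+v_j'$. Two observations at the same time cost the difference of their values, plus twice the distance from the fitted value to the interval between them. Let $C_0=O(1/N)$ be the total of these differences over the pairs in the first and third items. An observation for a node of $A_j$ costs at least $\theta\lambda_u|s_j-e^u|-|v_j|$ in dimension $j$, while those at time $-1$ cost $(K+1)|v_j|$. The right side is analogous. Hence the loss is at least
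\begin{equation}\label{eq:loss}
C_0+2\theta\widetilde\Phi(s,t)+\sum_{j=1}^4\Big(|v_j|+|v_j'|+\dist(s_j-v_j,\dom A_j)+\dist(t_j-v_j',\dom B_j)\Big),
\end{equation}
with equality if the last sum is zero.

\paragraph{Correctness.} Let $\tau:=C_0+2\theta(C_1+E+\varepsilon^2/40)=O(1/N)$. If a witness exists, Lemma~\ref{lem:gap}(a), with $v=v'=0$ and $z=(\rho-1)/(\rho+1)$, gives a solution of loss at most $\tau-\theta\varepsilon^2/25$.

Suppose that there is no witness and that some solution has loss at most $\tau+\theta\varepsilon^2/25$. At the times $-2,-1,1,2$, each of its fits is within $O(1/N)$ of $-1,0,0,-1$. No line comes this close at three of these times. Hence $z\in(-1,1)$, all $s_j$ and $t_j$ are $1+O(1/N)$, and $z=O(1/N)$. The last sum in \eqref{eq:loss} is then $O(\theta)$, and continuity at $z$ gives $t=\rho s+O(\theta)$. Moving $s$ and $t$ into the domains changes them, and $\widetilde\Phi$, by $O(\theta)$. By Lemma~\ref{lem:gap}(b), the loss is at least $\tau+\theta\varepsilon^2/20-O(\theta^2)$, a contradiction.

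\paragraph{Rational data and distinct times.} Move every time, every value, and $\tau$ by at most $\theta^2/N$, to rationals of $O(\log N)$ bits with distinct times. The argument with four times shows that, in either instance, a solution of loss $O(1/N)$ has slopes $O(1)$ and $z=O(1/N)$. It is thus feasible for both instances, and its two losses differ by $O(\theta^2)=o(\theta\varepsilon^2)$. The answer is therefore unchanged. Nodes of the same cost are at least $\varepsilon$ apart, so computing the $\lambda_u$, the data, and $\tau$ requires only $O(\log N)$ bits of precision. The construction, including sorting, takes time $n\log^{O(1)}N$. This proves Theorem~\ref{thm:3sum}.

\section{Conclusion}

The minimax slope change problem, dense or sparse, is solvable with a linear number of operations, like dense least squares. For the $\ell_1$ loss, each dimension contributes $\tO(T^3)$ pieces in place of $O(T^9)$, and four dimensions already make the problem at least as hard as 3SUM. The best exponent of $T$ for this loss remains open. We also leave open whether the sparse $\ell_1$ and $\ell_2$ problems admit bounds that are near-linear in $J$.

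\begin{thebibliography}{99}\small
\bibitem{AAKMT} B. Aronov, T. Asano, N. Katoh, K. Mehlhorn, and T. Tokuyama. Polyline fitting of planar points under min-sum criteria. \emph{Int. J. Comput. Geom. Appl.} 16, 2006.
\bibitem{BGH} J. Basch, L. Guibas, and J. Hershberger. Data structures for mobile data. \emph{J. Algorithms} 31, 1999.
\bibitem{BPR} S. Basu, R. Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2006.
\bibitem{BFPRT} M. Blum, R. Floyd, V. Pratt, R. Rivest, and R. Tarjan. Time bounds for selection. \emph{J. Comput. Syst. Sci.} 7, 1973.
\bibitem{CM} B. Chazelle and J. Matou\v{s}ek. On linear-time deterministic algorithms for optimization problems in fixed dimension. \emph{J. Algorithms} 21, 1996.
\bibitem{Clarkson} K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM} 42, 1995.
\bibitem{TKDey} T. K. Dey. Improved bounds for planar $k$-sets and related problems. \emph{Discrete Comput. Geom.} 19, 1998.
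\bibitem{DGH} J. M. D\'iaz-B\'a\~nez, F. G\'omez, and F. Hurtado. Approximation of point sets by 1-corner polygonal chains. \emph{INFORMS J. Comput.} 12, 2000.
\bibitem{EM} H. Edelsbrunner and E. M\"ucke. Simulation of simplicity. \emph{ACM Trans. Graph.} 9, 1990.
\bibitem{EW} H. Edelsbrunner and E. Welzl. Constructing belts in two-dimensional arrangements with applications. \emph{SIAM J. Comput.} 15, 1986.
\bibitem{Fischer} N. Fischer. Beyond 3SUM-hardness for geometric problems. arXiv:2610.32162, 2026.
\bibitem{GO} A. Gajentaan and M. Overmars. On a class of $O(n^2)$ problems in computational geometry. \emph{Comput. Geom.} 5, 1995.
\bibitem{Goodrich} M. Goodrich. Efficient piecewise-linear function approximation using the uniform metric. \emph{Discrete Comput. Geom.} 14, 1995.
\bibitem{Hudson} D. Hudson. Fitting segmented curves whose join points have to be estimated. \emph{J. Amer. Statist. Assoc.} 61, 1966.
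\bibitem{Lovasz} L. Lov\'asz. On the number of halving lines. \emph{Ann. Univ. Sci. Budapest. E\"otv\"os Sect. Math.} 14, 1971.
\bibitem{Megiddo} N. Megiddo. Linear programming in linear time when the dimension is fixed. \emph{J. ACM} 31, 1984.
\bibitem{Myers} E. Myers. An applicative random-access stack. \emph{Inform. Process. Lett.} 17, 1983.
\bibitem{ND} A. Narula and S. S. Dey. Polynomial-time solvability of the multi-dimensional slope change problem. arXiv:2611.18547, 2026.
\bibitem{NDX} A. Narula, S. S. Dey, and Y. Xie. Change-point detection via piecewise linear fitting using MIP. arXiv:2602.11947, 2026.
\bibitem{OpenAI} OpenAI. A power saving for planar halving lines. Preprint, github.com/openai/math, 2026.
\bibitem{PS} V. Peiris and N. Sukhorukova. The extension of linear inequality method for generalised rational Chebyshev approximation to approximation by general quasilinear functions. arXiv:2011.07731, 2020.
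\bibitem{SA} M. Sharir and P. K. Agarwal. \emph{Davenport--Schinzel Sequences and Their Geometric Applications}. Cambridge University Press, 1995.
\bibitem{SZ} M. Sharir and J. Zahl. Cutting algebraic curves into pseudo-segments and applications. \emph{J. Combin. Theory Ser. A} 150, 2017. Numbering as in arXiv:1604.07877.
\bibitem{Welzl} E. Welzl. More on $k$-sets of finite sets in the plane. \emph{Discrete Comput. Geom.} 1, 1986.
\end{thebibliography}

\end{document}
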